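\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\eps{{\varepsilon}}
\def\ind{{\mathbf 1}}
\def\cE{{\mathcal E}}
\def\cD{{\mathcal D}}
\def\Ent{\operatorname{Ent}}
\def\dv{\operatorname{div}}

\newtheorem{lem}{Lemma}
\newtheorem{conj}[lem]{Conjecture}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{rem}[lem]{Remark}
\newtheorem{defi}[lem]{Definition}

\title{How much symmetry makes large $\ell_1$-balls\\ isoperimetric for the exponential measure?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strzelecka proved that, for the symmetric exponential measure on the plane with the $\ell_1$-metric, balls or their complements minimise the boundary measure among unconditional sets. We study how far unconditionality can be relaxed. In the plane, central symmetry is enough. In $\R^n$, for sets of measure sufficiently close to $0$ or $1$ (depending on $n$), invariance under a group of sign changes is enough if and only if the group induces at least $(2/\sqrt e)^k$ sign patterns on every set of $k$ coordinates. In the same range of measures we solve the problem for centrally symmetric sets: up to complements, balls are optimal for $n=2,3$, while for $n\ge4$ slabs are optimal and balls are not.
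\end{abstract}

\section{Introduction and main results}

Let $n\ge2$, write $\|x\|=\sum_i|x_i|$, and let $\mu$ be the measure on $\R^n$ with density $2^{-n}e^{-\|x\|}$. The boundary measure of a Borel set $A$ is
\[
\mu^+(A):=\liminf_{h\to0+}\frac{\mu(A^h)-\mu(A)}h,
\]
where $A^h$ consists of the points at $\ell_1$-distance less than $h$ from $A$. A set is \emph{extremal} in a class if no member of the class with the same measure has smaller boundary measure. All balls below are $\ell_1$-balls centred at the origin.

A classical exact result for the $\ell_1$-metric is the theorem of Bollob\'as and Leader \cite{BL} on grids, which also solves the problem for the solid cube (see \cite{Na}). For the measure $\mu$ and $n=2$, Strzelecka \cite[Corollary 3]{St} showed that a ball or its complement is extremal among unconditional sets, that is, sets invariant under all changes of signs of the coordinates. She conjectured the corresponding statement for every $n$. She also observed that some symmetry is needed, since a half-plane can do better than a ball. We ask how much symmetry is needed.

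Symmetry constraints have mostly been studied for the Gaussian measure with the Euclidean metric, starting with a question of Barthe \cite{Ba}. Barchiesi and Julin \cite{BJ} proved that slabs are extremal there among centrally symmetric sets of measure close to $1$. For recent progress see \cite{BCJ,Mi}. In particular, Milman \cite{Mi} reduces centrally symmetric sets to unconditional ones in dimensions two and three. That reduction uses rotation invariance, which $\mu$ does not have. We are not aware of earlier work on the centrally symmetric problem for $\mu$.

\begin{defi}
Put $g(s)=s^{n-1}e^{-s}/(n-1)!$ and $\psi(t)=\int_t^\infty g$. Define $J$ on $[0,1]$ by $J(\psi(t))=g(t)$ and $J(0)=0$. For $0<\mu(A)<1$, let $B_A$ be the set of measure $\mu(A)$ which is a ball if $\mu(A)\ge\frac12$ and the complement of a ball otherwise.

Let $G$ be a subgroup of $\{-1,1\}^n$, acting on $\R^n$ by sign changes. For $T\subset\{1,\dots,n\}$ let $G_T$ be the projection of $G$ to the coordinates in $T$. Set
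\[
\Lambda(G):=\max_T\Big(|T|\log\frac2{\sqrt e}-\log|G_T|\Big),
\]
where $T=\emptyset$ contributes $0$. Let $I_G(p)$ be the infimum of $\mu^+(A)$ over $G$-invariant Borel sets of measure $p$.
\end{defi}

The complement of the ball of radius $t$ has measure $\psi(t)$ and boundary measure $g(t)$. By \cite[Lemma 7]{St}, $J(p)\le J(1-p)$ for $p\le\frac12$. Thus $B_A$ is the better of the ball and the ball complement of measure $\mu(A)$.

\begin{thm}\label{thm_group}
Let $n\ge2$ and let $G$ be a subgroup of $\{-1,1\}^n$.
\begin{enumerate}
\item[(i)] If $\Lambda(G)=0$, then $\mu^+(A)\ge\mu^+(B_A)$ for every $G$-invariant Borel set $A$ with $0<\min\{\mu(A),1-\mu(A)\}\le p_0$, where $p_0>0$ depends only on $n$.
\item[(ii)] For every $G$, as $p\to0$, both $I_G(p)$ and $I_G(1-p)$ equal
\[
J(p)-\big((n-1)\Lambda(G)+o(1)\big)\frac p{\log^2p}.
\]
\end{enumerate}
Hence all sufficiently large balls and their complements are extremal among $G$-invariant sets if $\Lambda(G)=0$, and none of them is if $\Lambda(G)>0$.
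\end{thm}

For the full group, (i) is the inequality conjectured in \cite{St}, for measures close to $0$ or $1$. Much smaller groups suffice, but they have to be exponentially large.

\begin{cor}\label{cor_size}
The least order of a group $G\subset\{-1,1\}^n$ for which all sufficiently large balls are extremal among $G$-invariant sets is $2^k$, where
\[
k=\Big\lceil\Big(1-\frac1{\log4}\Big)n\Big\rceil=\lceil 0.2786\ldots\cdot n\rceil.
\]
Sufficiently large balls also fail to be extremal for every group of signed permutations with fewer than $(2/\sqrt e)^n$ elements.
\end{cor}

For $G=\{\pm(1,\dots,1)\}$ we have $\Lambda(G)=0$ exactly when $e^{n/2}\ge2^{n-1}$, that is, when $n\le3$. For this group we also find extremal sets in the dimensions where balls fail.

\begin{thm}\label{thm_slab}
For every $n\ge2$ there is $p_0>0$ with the following property. Let $A=-A$ be a Borel set with $0<p:=\min\{\mu(A),1-\mu(A)\}\le p_0$. If $n\le3$, then $\mu^+(A)\ge\mu^+(B_A)$. If $n\ge4$, then
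\[
\mu^+(A)\ge\mu^+\big(\{|x_1+\dots+x_n|>s\}\big),
\]
where $s$ is chosen so that the last set has measure $p$, and the right-hand side is strictly smaller than $\mu^+(B_A)$.
\end{thm}

In the plane no restriction on the measure is needed. The next theorem contains the main result of \cite{St}.

\begin{thm}\label{thm_plane}
If $A=-A$ is a Borel set in $\R^2$ with $0<\mu(A)<1$, then $\mu^+(A)\ge\mu^+(B_A)$.
\end{thm}

For $n\ge3$ we do not treat intermediate measures, and we do not estimate $p_0$. We expect that small sets are the only obstruction.

\begin{conj}
If $\Lambda(G)=0$, then $\mu^+(A)\ge\mu^+(B_A)$ for every $G$-invariant Borel set with $0<\mu(A)<1$.
\end{conj}

In Section \ref{sec_group} we record how a small set is shared among the $2^n$ orthants. An uneven share saves boundary measure, by an entropy term (Lemma \ref{lem_orthant}). It also costs boundary measure near the coordinate hyperplanes (Lemma \ref{lem_layer}). A logarithmic Sobolev inequality for $G$-invariant functions on the discrete cube decides which effect wins (Lemma \ref{lem_lsi}), and Lemma \ref{lem_example} supplies matching examples. Sections \ref{sec_slab} and \ref{sec_plane} deal with slabs and with the plane.

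Several tools are borrowed. Radial vector fields were used for large balls by Kolesnikov and Zhdanov \cite{KZ}, in the case of log-convex densities. Slicing along $\ell_1$-spheres, and the suggestion to use the Brunn--Minkowski inequality on the slices, come from \cite{St}.

\section{Proof of Theorem \ref{thm_group}}\label{sec_group}

We write $d=n-1$, and $C$ denotes constants depending only on $n$. A \emph{test function} is a Lipschitz function $u:\R^n\to[0,1]$. For such $u$ let
\[
P=P(u):=\int\|\nabla u\|_\infty\,d\mu,\qquad\omega=\omega(u):=\int u(1-u)\,d\mu.
\]

\begin{rem}\label{rem_approx}
If $\mu^+(A)<\infty$, then $\mu(\overline A)=\mu(A)$. The functions $u_h=(1-\operatorname{dist}(\cdot,A)/h)^+$ then tend to $\ind_A$ in $L^1(\mu)$ and have the symmetries of $A$. They satisfy $\liminf P(u_h)\le\mu^+(A)$ and $\omega(u_h)\to0$. We may replace $u$ by $1-u$, or by $\delta+(1-2\delta)u$ with $\delta\to0$. So it suffices to bound $P+C\omega$ from below for positive invariant test functions with small integral.
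\end{rem}

The first lemma is a standard consequence of the Brunn--Minkowski inequality (compare \cite{Bo99}).

\begin{lem}\label{lem_bm}
Let $\sigma$ be the uniform probability measure on a convex body $D$. If $u:D\to[0,1]$ is Lipschitz and has mean $m$, then
\[
m(1-m)\le\int_D\Big(\max_{y\in D}\nabla u(x)\cdot(y-x)+u(x)(1-u(x))\Big)d\sigma(x).
\]
\end{lem}

\begin{proof}
For $0<h<1$ put $u_h(x)=\max_{y\in D}u((1-h)x+hy)$. Let $k=\sigma(u\le\tau)$ and $k_h=\sigma(u_h\le\tau)$. Since $(1-h)\{u_h\le\tau\}+hD\subset\{u\le\tau\}$, we have $k\ge k_h^{1-h}$. Hence $k_h\le k^{1+h}\le k-hk(1-k)$, and
\[
\int\frac{u_h-u}h\,d\sigma\ge\int_0^1k(1-k)\,d\tau=\frac12\iint|u(x)-u(y)|\,d\sigma\,d\sigma\ge\operatorname{Var}_\sigma u.
\]
Let $h\to0$ and use $\operatorname{Var}_\sigma u=m(1-m)-\int u(1-u)\,d\sigma$.
\end{proof}

Let $Z(x)=x/\max\{1,\|x\|\}$. Then $\dv(Ze^{-\|x\|})=-\lambda(\|x\|)e^{-\|x\|}$, where
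\[
\lambda(s)=s-n\quad(s<1),\qquad\lambda(s)=1-d/s\quad(s\ge1).
\]
The function $\lambda$ is increasing and bounded. For $s\ge1$ we have $g(s)=\int_s^\infty\lambda g$, so $\lambda\psi\le g\le\psi$. Moreover,
\begin{equation}\label{eq_J}
J'(\psi(s))=\lambda(s),\qquad J''(\psi(s))=-\frac d{s^2g(s)},\qquad\frac{g(s)}{\psi(s)}=1-\frac ds+\frac d{s^2}+O(s^{-3}).
\end{equation}

Fix a positive test function $u$ with $p:=\int u\,d\mu=\psi(t)$. We always assume that $p$ is small, and $o(1)$ refers to $p\to0$, uniformly in $u$. Note that $t\sim\log(1/p)$. Define the \emph{excess} by
\[
\eta:=\|\nabla u\|_\infty-Z\cdot\nabla u+u(1-u)\ge0,\qquad\cE:=\int\eta\,d\mu\ge\omega.
\]
For $\eps\in\{-1,1\}^n$ let $Q_\eps$ be the corresponding orthant and $\Delta_\eps(s)=Q_\eps\cap\{\|x\|=s\}$. Let $m_\eps(s)$ and $\eta_\eps(s)$ be the averages of $u$ and $\eta$ over this simplex. Define $\cE_\eps$, $w(\eps)$ and $c_\eps$ by
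\[
\cE_\eps=\int_0^\infty\eta_\eps g,\qquad p\,w(\eps)=\psi(c_\eps)=\int_0^\infty m_\eps g.
\]
If $\E$ is the average over $\eps$, then $\E\,\cE_\eps=\cE$ and $\E w=1$. In particular $\cE_\eps\le2^n\cE$, $w\le2^n$ and $c_\eps\ge t-C$. Integration by parts gives
\begin{equation}\label{eq_identity}
P+\omega=\cE+\E\int_0^\infty\lambda m_\eps g.
\end{equation}
For almost every $s\ge1$ we have
\begin{equation}\label{eq_basic}
m_\eps(1-m_\eps)\le s\,\eta_\eps,\qquad m_\eps'\ge-\eta_\eps.
\end{equation}
The first inequality is Lemma \ref{lem_bm} on $\Delta_\eps(s)$. The second holds because $m_\eps'$ is the average of $Z\cdot\nabla u$.

We first control the part of $u$ close to the origin.

\begin{lem}\label{lem_inner}
If $r\le c_\eps$ and $r$ is sufficiently large, then
\[
\int_0^1m_\eps g\le\int_0^r(\lambda(r)-\lambda)m_\eps g\le C\omega+Cr^{-3/2}\int_0^r(\eta_\eps+m_\eps)g.
\]
\end{lem}

\begin{proof}
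The first inequality holds because $\lambda(r)-\lambda\ge1$ on $[0,1)$. Let $r'=r-\sqrt r$. We have $\lambda(r)-\lambda\le Cr^{-3/2}$ on $[r',r]$, so it remains to estimate $\int_0^{r'}m_\eps g$.

Let $\chi(x)=\min\{1,(r'+1-\|x\|)^+\}$ and $f=\chi ue^{-\|x\|}$ on $Q_\eps$. By reflection, the Sobolev inequality holds on $Q_\eps$. We use $\|\nabla u\|_\infty\le\eta+Z\cdot\nabla u$ and integrate the last term by parts, noting that $Z$ is tangent to the walls of $Q_\eps$. This gives
\[
\|f\|_{L^{n/d}}\le C\int_{Q_\eps}\|\nabla f\|_\infty\,dx\le C\int_0^r(\eta_\eps+m_\eps)g.
\]
The Lebesgue integral of $u^n\le u$ over the support of $f$ is at most $e^{r'+1}\psi(r)\le r^{-2n}$. By H\"older's inequality,
\[
\int_0^{r'}m_\eps g\le\int f(1-u)\,dx+\int fu\,dx\le2^n\omega+r^{-2}\|f\|_{L^{n/d}}.\qedhere
\]
\end{proof}

Next we compare $m_\eps$ with the indicator of $(c_\eps,\infty)$. Write $\Ent w=\E\,w\log w$.

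\begin{lem}\label{lem_orthant}
For every $\eps$ and $1\le b\le c_\eps$,
\begin{equation}\label{eq_step}
\int_0^bm_\eps g\le Cb\,\cE,\qquad\int_{c_\eps}^\infty(1-m_\eps)g\le Cc_\eps\cE.
\end{equation}
Moreover, for some $C_1=C_1(n)$,
\begin{equation}\label{eq_gain}
P+C_1\omega\ge J(p)+(1-o(1))\,\cE-(1+o(1))\frac{pd}{t^2}\Ent w.
\end{equation}
\end{lem}

\begin{proof}
Write $m=m_\eps$ and $c=c_\eps$, and put
\[
\delta=\int_0^cmg=\int_c^\infty(1-m)g,\qquad\beta=\int_c^{c+1}(1-m)\,ds.
\]
By \eqref{eq_basic}, $1-m(s)\le\beta+\int_c^s\eta_\eps$ for $s\ge c+1$. Since $\psi\le2g$ on $[c,\infty)$, it follows that
\begin{equation}\label{eq_far}
\int_a^\infty(1-m)g\le\psi(a)\beta+C\cE\qquad(a\ge c+1).
\end{equation}

We claim that $\delta\le Cc\,\cE$. If $\cE_\eps\ge g(c+1)/3$, this follows from $\delta\le\psi(c)$. Otherwise $\int_1^{c+1}\eta_\eps\le\frac13$, because $g\ge g(c+1)$ on $[1,c+1]$. So $m$ cannot drop by more than $\frac13$ on this interval, and one of two cases occurs.

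{\bf Case 1.} $m\ge\frac13$ on $[c,c+1]$. Then \eqref{eq_basic} gives $g(c)\beta\le Cc\,\cE$, and the claim follows from \eqref{eq_far} with $a=c+1$.

{\bf Case 2.} $m\le\frac23$ on $[1,c]$. Then \eqref{eq_basic} and Lemma \ref{lem_inner} give $\delta\le3c\,\cE_\eps+C\omega+Cc^{-3/2}(\cE+\delta)$, and the claim follows again.

The claim and Lemma \ref{lem_inner} yield
\begin{equation}\label{eq_below}
\int_0^c(\lambda(c)-\lambda)mg\le C\omega+Cc^{-1/2}\cE.
\end{equation}
The claim also proves \eqref{eq_step}, except when $b<c/2$. In that case $\lambda(c)-\lambda\ge1/(2b)$ on $[0,b]$, and we use \eqref{eq_below}.

Now split the next integral at $c+\sqrt c$, and use \eqref{eq_far} and $\beta\le\delta/g(c+1)$:
\[
\int_c^\infty(\lambda-\lambda(c))(1-m)g\le\frac{d\,\delta}{c^{3/2}}+\frac dc\big(\psi(c+\sqrt c)\beta+C\cE\big)\le Cc^{-1/2}\cE.
\]
The left-hand sides of this inequality and of \eqref{eq_below} add up to $g(c)-\int\lambda mg$. Since $g(c)=J(pw(\eps))$, identity \eqref{eq_identity} implies
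\[
P+C_1\omega\ge\E J(pw)+(1-Ct^{-1/2})\cE.
\]
By \eqref{eq_J}, the function $J(v)+\kappa v\log v$ is convex on $[0,2^np]$ for some $\kappa=(1+o(1))d/t^2$. Hence $\E J(pw)\ge J(p)-\kappa p\Ent w$, which proves \eqref{eq_gain}.
\end{proof}

We now use the fact that neighbouring orthants share a wall. Let $\eps^i$ be $\eps$ with the $i$-th sign reversed. For $a>b\ge0$ put
\[
\Psi(a,b)=\int_b^a\log\frac az\,dz=a-b-b\log\frac ab,
\]
and let $\Psi(a,b)=0$ for $a\le b$. Define
\[
\cD(w):=\frac12\sum_{i=1}^n\E\,\Psi\big(w(\eps^i),w(\eps)\big).
\]
This is a continuous function of $w\ge0$ which vanishes only at constant $w$.

\begin{lem}\label{lem_layer}
We have $\cE\ge(1-o(1))\dfrac{pd}{t^2}\,\cD(w)$.
\end{lem}

\begin{proof}
Fix $\tau\in(0,\frac12)$ and let $\tilde w=\max\{w,\tau\}$. If $\tilde w\ne w$, then $w$ lies in the compact set $\{w\ge0:\E w=1,\ \min w\le\frac12\}$, on which $\cD$ is bounded away from zero. So $\cD(\tilde w)/\cD(w)\to1$ as $\tau\to0$, uniformly over non-constant $w$. It therefore suffices to prove the lemma with $\cD(\tilde w)$ for fixed $\tau$. In this proof constants may depend on $\tau$.

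Define $b_\eps$ by $\psi(b_\eps)=p\tilde w(\eps)$. Then $b_\eps\le c_\eps$ and $|b_\eps-t|\le C$. Fix $\eps$, say $\eps=(1,\dots,1)$, and put
\[
b=b_\eps,\qquad a_i=\min\{b_{\eps^i},b\},\qquad W_i=\{x\in Q_\eps:\ a_i+2x_i<\|x\|<b\}.
\]
We first show that $u$ is close to $1$ on these thin wedges:
\begin{equation}\label{eq_wedge}
\int_{W_i}(1-u)e^{-\|x\|}dx\le C\cE.
\end{equation}
Take $i=n$ and assume $a_n<b$, as otherwise $W_n$ is empty. Then $\tilde w(\eps^n)>\tau$, so $a_n=c_{\eps^n}$. Consider the points
\[
x=((s+z)\theta,z),\qquad a_n<s<b,\qquad-\frac s2<z<\frac{b-s}2,
\]
where $\theta\in[0,\infty)^{n-1}$ and $\|\theta\|=1$. Those with $z>0$ fill $W_n$ up to a null set, and those with $z<0$ lie on $\Delta_{\eps^n}(s)$. At all of them $Z=\rho(\theta,0)\pm(1-\rho)e_n$ with $\frac12\le\rho\le1$. Hence
\[
2\eta\ge\|\nabla u\|_\infty-\nabla u\cdot(\theta,0)\ge-\nabla u\cdot(\theta,1)=-\partial_zu.
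\]
For almost every $(s,\theta)$ and all $z_0<0<z_1$ in the above range we obtain
\[
1-u|_{z=z_1}\le1-u|_{z=z_0}+2\int_{-s/2}^{(b-s)/2}\eta\,dz.
\]
In the coordinates $(s,z,\theta)$, the measure $e^{-\|x\|}dx$ has density proportional to $(s+z)^{n-2}e^{-\|x\|}$. This density varies by at most a factor $C$ in our region. We average over $z_0$, whose range has length $s/2$. Then we integrate over $s$, $\theta$ and $z_1$, whose range has length at most $C$. The left-hand side of \eqref{eq_wedge} is thus at most
\[
\frac Ct\int_{c_{\eps^n}}^b(1-m_{\eps^n})g+C\cE,
\]
and \eqref{eq_wedge} follows from \eqref{eq_step}.

Let $W=\bigcup_iW_i$. For $1\le s<b$ the set $\Delta_\eps(s)\setminus W$ is a smaller simplex. So the proportion of $\Delta_\eps(s)$ occupied by $W$ is
\[
\phi(s)=1-\Big(1-\sum_i\frac{(s-a_i)^+}{2s}\Big)^d=(1+o(1))\frac d{2t}\sum_i(s-a_i)^+\le\frac Ct.
\]
Let $\zeta(s)$ be the average of $(1-u)\ind_W$ over $\Delta_\eps(s)$. Then $m_\eps\ge\phi-\zeta$, and hence $m_\eps(1-m_\eps)\ge\phi-\zeta-\phi m_\eps$. By \eqref{eq_basic}, \eqref{eq_wedge} and \eqref{eq_step},
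\[
b\,\cE_\eps\ge\int_1^bm_\eps(1-m_\eps)g\ge\int_1^b\phi g-C\cE.
\]
Since $g\le\psi$, we have $s-a_i\ge\log(\psi(a_i)/\psi(s))$ for $s\ge a_i$. Therefore
\[
\int_{a_i}^b(s-a_i)g(s)\,ds\ge p\,\Psi\big(\tilde w(\eps^i),\tilde w(\eps)\big).
\]
Averaging over $\eps$ gives $(t+C)\cE\ge(1-o(1))\frac{pd}t\cD(\tilde w)$.
\end{proof}

The symmetry enters only through the next lemma, whose proof is a variant of the usual tensorisation of entropy. For $\kappa>0$ put
\[
\Lambda_\kappa(G)=\max_T\big(|T|(\log2-\kappa/2)-\log|G_T|\big),
\]
so that $\Lambda_1=\Lambda$.

\begin{lem}\label{lem_lsi}
If $w\ge0$ is $G$-invariant and $\E w=1$, then
\[
\Ent w\le\kappa\,\cD(w)+\Lambda_\kappa(G).
\]
If $G=\{\pm(1,\dots,1)\}$, $n\ge4$ and $\kappa=1$, then equality forces $w$ to be supported on two antipodal points.
\end{lem}

\begin{proof}
For $a\ge b\ge0$ we have
\begin{equation}\label{eq_two}
a\log a+b\log b-(a+b)\log\frac{a+b}2\le\Psi(a,b)\log2.
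\end{equation}
Indeed, by homogeneity take $a=1$, and let $F(b)$ be the right-hand side minus the left-hand side. Then $F(0)=F(1)=F'(1)=0$. Also $F''(b)=\frac1{1+b}-\frac{1-\log2}b$ changes sign once on $(0,1)$, from negative to positive. So $F\ge0$ on the interval of convexity, and then on the interval of concavity.

Let $\xi$ be a random point of the cube with density $w$, and let $H$ denote Shannon entropy. Put $h_i=\log2-H(\xi_i\mid\xi_j,\,j\ne i)\in[0,\log2]$. Summing \eqref{eq_two} over the edges of the cube gives $\sum_ih_i\le\cD(w)\log4$.

Order the coordinates so that $h_1\ge\dots\ge h_n$. By the chain rule,
\[
\Ent w=\sum_i\big(\log2-H(\xi_i\mid\xi_1,\dots,\xi_{i-1})\big),
\]
and the $i$-th term is at most $h_i$. Let $R$ be the set of those $i$ for which some element of $G$ fixes the first $i-1$ coordinates and reverses the $i$-th. For $i\in R$ the $i$-th term vanishes, by invariance. The sets $T_y=\{i:h_i>y\}$ are initial segments, so $|R\cap T_y|=\log_2|G_{T_y}|$. With $\beta=\kappa/\log4$ we get
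\[
\Ent w-\kappa\cD(w)\le\sum_{i\notin R}h_i-\beta\sum_ih_i=\int_0^{\log2}\big((1-\beta)|T_y|-\log_2|G_{T_y}|\big)dy\le\Lambda_\kappa(G).
\]

In the special case, the maximum defining $\Lambda(G)$ is attained only at $T=\{1,\dots,n\}$. Equality then forces $h_i=\log2$ for all $i$. So $\cD(w)\ge n/2$ and $\Ent w\ge(n-1)\log2$. As $w\le2^{n-1}$, the function $w$ takes only the values $0$ and $2^{n-1}$.
\end{proof}

Here are the examples. For a non-empty $\Omega\subset\{-1,1\}^n$, let $\partial\Omega$ be the set of edges of the cube with exactly one end in $\Omega$.

\begin{lem}\label{lem_example}
Let $N(x)=\max_{\eps\in\Omega}\eps\cdot x$, and choose $s$ so that $\mu(N>s)=p=\psi(t)$. As $p\to0$, the set $\{N>s\}$ and its complement have boundary measure at most
\[
J(p)-\frac{pd}{t^2}\Big(\log\frac{2^n}{|\Omega|}-\frac{|\partial\Omega|}{2|\Omega|}-o(1)\Big).
\]
\end{lem}

\begin{proof}
Put $\alpha=2^{-n}|\Omega|$ and $\beta=2^{-n}|\partial\Omega|$. Let $X$ have law $\mu$; in this proof $\E$ is expectation with respect to $X$. The norm $\|X\|$ has density $g$ and is independent of $\Theta=X/\|X\|$. Let $Y=1/N(\Theta)-1$, with $Y=\infty$ if $N(\Theta)\le0$. Then $\mu(N>s)=\E\psi(s+sY)$. Since $N$ is $1$-Lipschitz, both boundary measures are at most
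\[
f:=-\frac\partial{\partial s}\mu(N>s)=\E(1+Y)g(s+sY),
\]
where the event $Y=\infty$ contributes zero.

If $\Theta\in Q_\eps$, then $1-N(\Theta)=2\min_{\eps'\in\Omega}\sum_{i:\eps_i'\ne\eps_i}|\Theta_i|$. A given $|\Theta_i|$ is less than $y$ with probability $yd+O(y^2)$, and two of them are with probability $O(y^2)$. Hence
\[
\Pr(Y=0)=\alpha,\qquad\Pr(0<Y<y)=\tfrac12\beta yd+O(y^2).
\]
As $s\to\infty$, the ratio $\psi(s+z)/\psi(s)$ tends to $e^{-z}$, and it is at most $e^{-z/2}$ for $z\ge0$. It follows that
\[
\E\big[(sY)^j\psi(s+sY);\,Y>0\big]=\frac{\beta d+o(1)}{2s}\,\psi(s),\qquad j=0,1.
\]
Call this quantity $q$ when $j=0$, so that $p=\alpha\psi(s)+q$. By \eqref{eq_J},
\[
(1+Y)g(s+sY)=\big(\lambda(s)+Y+O(s^{-2})\big)\psi(s+sY).
\]
Using this and Taylor's formula for $J$ at $\psi(s)$, we get
\[
f=\alpha g(s)+\lambda(s)q+\frac{\beta d+o(1)}{2s^2}\psi(s)=\alpha J(p/\alpha)+\frac{pd}{t^2}\Big(\frac\beta{2\alpha}+o(1)\Big).
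\]
Finally, $\psi^{-1}(p/\alpha)=t+\log\alpha+o(1)$. So the last formula in \eqref{eq_J} gives $\alpha J(p/\alpha)=J(p)+\frac{pd}{t^2}(\log\alpha+o(1))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_group}]
Lemmas \ref{lem_orthant} and \ref{lem_layer} give
\begin{equation}\label{eq_main}
P+C_1\omega\ge J(p)+\frac{pd}{t^2}\Big((1-o(1))\cD(w)-(1+o(1))\Ent w\Big).
\end{equation}
If $u$ is $G$-invariant, then so is $w$.

Suppose that $\Lambda(G)=0$. For $T\ne\emptyset$ the number $e^{|T|/2}$ is irrational, so the corresponding term in $\Lambda(G)$ is strictly negative. Hence $\Lambda_\kappa(G)=0$ for some $\kappa<1$, and $\Ent w\le\kappa\cD(w)$ by Lemma \ref{lem_lsi}. For small $p$, inequality \eqref{eq_main} then gives $P+C_1\omega\ge J(p)$. By Remark \ref{rem_approx} this proves (i), as there are finitely many groups for each $n$.

For general $G$, the lower bound in (ii) follows from \eqref{eq_main} and Lemma \ref{lem_lsi} with $\kappa=1$, since $\cD(w)$ and $\Ent w$ are bounded. For the upper bound, take $T$ attaining $\Lambda(G)$ and apply Lemma \ref{lem_example} to $\Omega=G_T\times\{-1,1\}^{T^c}$. This set is $G$-invariant and $|\partial\Omega|\le|T||\Omega|$.
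\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_size}]
If a group of signed permutations has fewer than $(2/\sqrt e)^n$ elements, apply Lemma \ref{lem_example} to one of its orbits $\Omega$ and use $|\partial\Omega|\le n|\Omega|$. Since $\log_2(2/\sqrt e)=1-1/\log4$, it remains to find a group of order $2^k$ with $\log_2|G_T|\ge k|T|/n$ for all $T$.

For $1\le j\le k$, let the $j$-th generator reverse the $i$-th coordinate when the open intervals $(\frac{j-1}k,\frac jk)$ and $(\frac{i-1}n,\frac in)$ meet. The bipartite graph of these intersections has no cycles. For $y$ uniform in $(0,1)$, the $k$ points $(j-1+y)/k$ almost surely select a set $R$ of $k$ distinct coordinates. Each coordinate is selected with probability $k/n$. The selection matches the generators with $R$, and in a forest such a matching is unique. So the corresponding minor of the generator matrix is invertible modulo $2$, that is, $G_R=\{-1,1\}^R$. Thus $\log_2|G_T|\ge|R\cap T|$, and we average over $y$.
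\end{proof}

\section{Proof of Theorem \ref{thm_slab}}\label{sec_slab}

Let $\mu_1$ be the symmetric exponential measure on the line. Let $f_k$ and $F_k$ be the density and the distribution function of its $k$-fold convolution, and put $\Phi_k=f_k\circ F_k^{-1}$. The density $f_k$ is log-concave and $|f_k'|\le f_k$, so $\Phi_k$ is concave and $1$-Lipschitz on $[0,1]$. Recall that $\Phi_1(v)=\min\{v,1-v\}$ is the least boundary measure of a set of $\mu_1$-measure $v$ (see \cite{BH}).

We need an auxiliary inequality without symmetry, for which we claim no novelty. It is the counterpart for $\mu$ of the inequality in \cite{BL}, and we prove it by Bobkov's tensorisation scheme \cite{Bo97}.

\begin{lem}\label{lem_half}
Every test function satisfies $P(u)+2\omega(u)\ge\Phi_n(\int u\,d\mu)$.
\end{lem}

\begin{proof}
First let $u$ be a test function on the line, with mean $m\in(0,1)$. The coarea formula and the identity $\int_0^1|\ind_{u>\tau}-u|\,d\tau=2u(1-u)$ give
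\begin{equation}\label{eq_base}
\int|u'|\,d\mu_1\ge\int_0^1\Phi_1(\mu_1(u>\tau))\,d\tau\ge\Phi_1(m)-2\int u(1-u)\,d\mu_1.
\end{equation}
We claim that for $k\ge1$,
\begin{equation}\label{eq_bobkov}
\int\max\{\Phi_k(u),|u'|\}\,d\mu_1\ge\Phi_{k+1}(m).
\end{equation}
Let $u_0(x)=F_k(x+F_{k+1}^{-1}(m))$. This function has mean $m$, satisfies $u_0'=\Phi_k(u_0)$, and gives equality in \eqref{eq_bobkov}. Let $M$ and $M_0$ be the distribution functions of $u$ and $u_0$. Put $L(\tau)=\int_0^\tau(M-M_0)$, so that $L(0)=L(1)=0$. The left-hand side of \eqref{eq_bobkov} is at least
\[
\int_{\{L<0\}}\Phi_k\,dM+\int_{\{L\ge0\}}\Phi_1(M)\,d\tau,
\]
and the same expression with $M_0$ in place of $M$ equals $\Phi_{k+1}(m)$. We compare the two expressions piece by piece.

On $\{L=0\}$ we have $M=M_0$ almost everywhere. On a component $(a,b)$ of $\{L>0\}$, concavity gives
\[
\int_a^b\big(\Phi_1(M)-\Phi_1(M_0)\big)\ge\int_a^b\Phi_1'(M)L'=-\int_a^bL\,d\big(\Phi_1'(M)\big)\ge0,
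\]
where $\Phi_1'$ is a supergradient. On a component $(a,b)$ of $\{L<0\}$ we have $L'(a+)\le0\le L'(b-)$, so
\[
\int_{(a,b)}\Phi_k\,d(M-M_0)=\big[\Phi_kL'\big]_{a+}^{b-}+\int_a^bL\,d\Phi_k'\ge0.
\]
This proves \eqref{eq_bobkov}. Both \eqref{eq_base} and \eqref{eq_bobkov} are trivial for $m\in\{0,1\}$.

For $u$ on $\R^n$, let $u_k$ be its average over the first $k$ variables. By \eqref{eq_bobkov} and Jensen's inequality, $\int\max\{\Phi_k(u_k),\|\nabla u_k\|_\infty\}\,d\mu$ is non-increasing in $k$. For $k=1$ it is at most $P+2\omega$ by \eqref{eq_base}, and for $k=n$ it equals $\Phi_n(\int u\,d\mu)$.
\end{proof}

We will show that a good competitor gains nothing from its part inside a suitable slab. Removing that part leaves two separate halves, to which Lemma \ref{lem_half} applies.

\begin{proof}[Proof of Theorem \ref{thm_slab}]
For $n\le3$ apply Theorem \ref{thm_group}(i). Let $n\ge4$, $\mathbf e=(1,\dots,1)$ and $G=\{\pm\mathbf e\}$. The set $\{|\mathbf e\cdot x|>s\}$ of measure $p$ has boundary measure $2\Phi_n(p/2)$. Lemma \ref{lem_example} with $\Omega=G$ gives
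\[
2\Phi_n(p/2)\le J(p)-(\Lambda(G)-o(1))\frac{pd}{t^2}<J(p).
\]
By Remark \ref{rem_approx} it remains to prove $P+C\omega\ge2\Phi_n(p/2)$ for positive even test functions $u$ with small integral $p$.

We may assume that $P+C_1\omega\le2\Phi_n(p/2)$. Then $\cE\le Cp/t^2$ by \eqref{eq_gain}, and $\Ent w-\cD(w)\ge\Lambda(G)-o(1)$ by \eqref{eq_main}. By Lemma \ref{lem_lsi} and compactness, after a change of signs of the coordinates we have $w=2^{n-1}\ind_{\{\pm\mathbf e\}}+o(1)$. Put
\[
r=c_{\mathbf e}-1=t+O(1),\qquad K=\{|\mathbf e\cdot x|<r\},\qquad q=\int_Ku\,d\mu.
\]
By \eqref{eq_step} and the form of $w$, we have $q=o(p)$.

For $s>0$ the function $e^sf_n(s)$ is a polynomial of degree $d$. Hence $F_n^{-1}(1-p/4)=r+O(1)$, and $\Phi_n'(p/4)\le\lambda(r)+C_0r^{-2}$ for some $C_0=C_0(n)>0$. By concavity,
\begin{equation}\label{eq_concave}
2\Phi_n\Big(\frac{p-q}2\Big)\ge2\Phi_n\Big(\frac p2\Big)-\big(\lambda(r)+C_0r^{-2}\big)q.
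\end{equation}
Let $r_\eps=r$ for $\eps=\pm\mathbf e$, and $r_\eps=r+2C_0$ otherwise. For small $p$ we have $r_\eps+1\le c_\eps$. So \eqref{eq_basic} and \eqref{eq_step} give, for $1\le s\le r_\eps$,
\begin{equation}\label{eq_small}
m_\eps(s)\le\int_{r_\eps}^{r_\eps+1}m_\eps+\int_1^{r_\eps+1}\eta_\eps\le\frac{Ct\,\cE}{g(r_\eps+1)}=o(1).
\end{equation}

We now adapt the field $Z$ to the slab. Let $\tilde Z=Z$ on $\{\|x\|\le r\}$. For $x\in K$ with $\|x\|>r$, write $x=x^+-x^-$ and put $\sigma_\pm=\|x^\pm\|$ and $h=(\|x\|-r)/2$. Then $\sigma_\pm>h$, and we set
\[
\tilde Z(x)=\frac1r\Big[\Big(1-\frac h{\sigma_+}\Big)x^+-\Big(1-\frac h{\sigma_-}\Big)x^-\Big].
\]
This field is Lipschitz on $K$, and its coordinates have the signs of those of $x$. For $\|x\|\ge1$ it has norm $1$, and $\mathbf e\cdot\tilde Z=\pm1$ on $\{\mathbf e\cdot x=\pm r\}$. Write $\dv(\tilde Ze^{-\|x\|})=-\tilde\lambda e^{-\|x\|}$. If $x$ has $k_+$ positive and $k_-$ negative coordinates, with $k_++k_-=n$, differentiation gives
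\begin{equation}\label{eq_div}
\tilde\lambda=\lambda(r)+\frac hr\Big(\frac{k_+-1}{\sigma_+}+\frac{k_--1}{\sigma_-}\Big)\ge\lambda(r)\qquad(\|x\|>r).
\end{equation}
Define $\tilde\eta$ like $\eta$, with $\tilde Z$ in place of $Z$, and let $\tilde\cE=\int_K\tilde\eta\,d\mu$.

Put $B=\lim_{\delta\to0}\delta^{-1}\int_{\{r<\mathbf e\cdot x<r+\delta\}}u\,d\mu$. The divergence theorem gives
\[
\int_K\|\nabla u\|_\infty\,d\mu+\omega\ge\tilde\cE+\int_K\tilde\lambda u\,d\mu+2B.
\]
Lemma \ref{lem_half}, applied to $u\min\{1,(\mathbf e\cdot x-r)^+/\delta\}$ with $\delta\to0$, and the evenness of $u$ give
\[
\int_{K^c}\|\nabla u\|_\infty\,d\mu+2B+2\omega\ge2\Phi_n\Big(\frac{p-q}2\Big).
\]
We add these inequalities and use \eqref{eq_concave}. It then remains to show that
\begin{equation}\label{eq_goal}
\int_K\big(\lambda(r)+C_0r^{-2}-\tilde\lambda\big)u\,d\mu\le\tilde\cE+C\omega.
\end{equation}

By \eqref{eq_div}, the integrand is non-positive at two kinds of points. If $\|x\|\ge r+2C_0$, then $\tilde\lambda-\lambda(r)\ge\frac{2h}{r(r+2h)}\ge C_0r^{-2}$. If $\|x\|>r$, and $k_\pm\ge2$ and $\sigma_\pm<2h$ for one choice of sign, then $\tilde\lambda-\lambda(r)\ge\frac1{2r}$. Let $K'$ be $K$ without such points, and let $q'=\int_{K'}u\,d\mu$.

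For $1\le s<r_\eps$, the section $D=K'\cap\Delta_\eps(s)$ is convex up to a null set. It fills a proportion $1-o(1)$ of $\Delta_\eps(s)$. So by \eqref{eq_small} the mean of $u$ over $D$ is at most $\frac12$. For $x,y\in D$ and every $j$,
\[
|x_j|-|y_j|\le2r|\tilde Z_j(x)|.
\]
Indeed, $|x_j|\le2r|\tilde Z_j(x)|$ unless $s>r$ and $j$ is the only coordinate with its sign. In that case $|y_j|\ge h$ and $r|\tilde Z_j(x)|=|x_j|-h$. Putting $\zeta_j=\|\nabla u\|_\infty-\eps_j\partial_ju\ge0$, we obtain
\[
\nabla u(x)\cdot(y-x)=\sum_j\zeta_j(|x_j|-|y_j|)\le2r\sum_j\zeta_j|\tilde Z_j|=2r\big(\|\nabla u\|_\infty-\tilde Z\cdot\nabla u\big).
\]
Lemma \ref{lem_bm} on these sections gives $\int_{K'\cap\{\|x\|\ge1\}}u\,d\mu\le4r\tilde\cE$. Since $\tilde\eta=\eta$ on $\{\|x\|<r\}$, Lemma \ref{lem_inner} gives
\[
\int_{\{\|x\|<1\}}u\,d\mu\le\int_{\{\|x\|<r\}}(\lambda(r)-\tilde\lambda)u\,d\mu\le C\omega+Cr^{-3/2}(\tilde\cE+q').
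\]
Hence $q'\le C(r\tilde\cE+\omega)$. The left-hand side of \eqref{eq_goal} is therefore at most
\[
C_0r^{-2}q'+C\omega+Cr^{-3/2}(\tilde\cE+q')\le C\omega+Cr^{-1/2}\tilde\cE,
\]
which proves \eqref{eq_goal} for small $p$.
\end{proof}

\section{Proof of Theorem \ref{thm_plane}}\label{sec_plane}

We use the coordinates $z=(x,y)=(x_1+x_2,x_1-x_2)$. In them $\|z\|=\max\{|x|,|y|\}$, the density of $\mu$ is $\frac18e^{-\|z\|}$, and $P(u)=\int(|\partial_xu|+|\partial_yu|)\,d\mu$. Also $g(t)=te^{-t}$ and $\psi(t)=(1+t)e^{-t}$.

Let $J_*$ be the $1$-periodic function equal to $\min\{J(v),J(1-v)\}$ on $[0,1]$. It is a non-decreasing concave function of the distance to $\mathbb Z$ and vanishes on $\mathbb Z$, so it is subadditive. We have $J(\psi(t))=\psi(t)-e^{-t}$ and $\psi(\log6)<\frac12$, whence $J(\frac12)<\frac13$ and
\begin{equation}\label{eq_Jstar}
J_*(v)\le\min\{v,\,1-v,\,\tfrac13\}\qquad(0\le v\le1).
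\end{equation}

\begin{proof}[Proof of Theorem \ref{thm_plane}]
Cut off and mollify the functions from Remark \ref{rem_approx}. Then replace them by their values at the centres of the squares of a fine axis-parallel grid, with one square centred at the origin. The weighted total size of the jumps converges to $P(u)$. By the coarea formula, it suffices to prove
\[
P:=\frac18\int_\Gamma e^{-\|z\|}\,d\mathcal H_1\ge J_*(V),\qquad V:=\mu(A),
\]
when $A$ is a symmetric union of closed grid squares with bounded non-empty boundary $\Gamma$.

The set $\{\|z\|:z\in\Gamma\}$ is a finite union of disjoint closed intervals, possibly degenerate. On each annulus between them $\ind_A$ is constant. So, up to an integer constant, $\ind_A$ is a sum of indicators of sets of the same kind, one for each interval, whose boundaries partition $\Gamma$. By subadditivity (compare \cite[Lemma 9]{St}) we may assume that there is a single interval $[c_0,c]$. Passing to the closure of the complement, we may assume that $0\notin A$. Let $K=\R^2\setminus A$ and
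\[
S_1=\{s>0:\{s\}\times[-s,s]\subset A\},\qquad S_2=\{s>0:[-s,s]\times\{s\}\subset A\}.
\]

In what follows we ignore the lines of the grid. Let $p_1(s)$ be the sum of $e^{-\|z\|}$ over the points of $\Gamma$ on the line $x=s$, and let $v_1(s)=\int_{|y|>s}\ind_A(s,y)e^{-|y|}dy$. Define $p_2$ and $v_2$ in the same way for the line $y=s$. By central symmetry,
\[
4P=\int_0^\infty(p_1+p_2),\qquad4V=\int_0^\infty(v_1+v_2).
\]
If $s\notin S_1$, start from a point of $K$ on $\{s\}\times[-s,s]$ and move up, or down, to the first point $z$ of $\Gamma$, if there is one. The part of $A$ in that direction contributes at most $e^{-\|z\|}$ to $v_1(s)$. Hence $v_1\le p_1$ off $S_1$, while $v_1(s)\le2e^{-s}$ always. The same holds for $v_2$, and so
\begin{equation}\label{eq_VP}
V-P\le\frac12\int_{S_1}e^{-s}ds+\frac12\int_{S_2}e^{-s}ds.
\end{equation}
If the right-hand side vanishes, we are done by \eqref{eq_Jstar}. Otherwise we may assume that $a:=\min S_1\le b:=\inf S_2\le\infty$. Note that $c_0\le a\le c$.

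For $0<s<a$, the line $y=s$ contains a point of $K$ between the points $(\pm a,s)\in A$. Therefore
\begin{equation}\label{eq_twopoints}
\text{for $0<s<a$ the line $y=s$ has two points of $\Gamma$ of norm at most $a$.}
\end{equation}

{\bf Case 1.} $a\ge1$. In the same way, $p_2(s)\ge2e^{-s}$ for $s\in S_1\cap(0,b)$, because $(\pm s,s)\in A$. If $b<\infty$, then also $p_1(s)\ge2e^{-b}$ for $s\in(0,b)\setminus S_1$, because $(s,\pm b)\in A$.

Let $\phi=\int_{S_1\cap(0,b)}e^{-s}ds$, and define $a\le a'\le\tau<\infty$ by
\[
e^{-a'}=e^{-b}+\phi,\qquad e^{-\tau}=e^{-b}+\phi/2.
\]
If $b<\infty$, the length of $S_1\cap(0,b)$ is at most $b-a'$, since $e^{-s}$ decreases. As $se^{-s}$ decreases on $[1,\infty)$, we get
\[
P\ge\tfrac12\big(ae^{-a}+\phi+a'e^{-b}\big)\ge a'e^{-\tau}+\frac\phi2=e^{-\tau}\big(a'+e^{\tau-a'}-1\big)\ge\tau e^{-\tau}.
\]
On the other hand, $P\ge V-e^{-\tau}$ by \eqref{eq_VP}. Write $V=\psi(t)$. The first bound if $\tau\le t$, and the second if $\tau\ge t$, gives $P\ge te^{-t}=J(V)$.

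{\bf Case 2.} $a<1$. We count three disjoint parts of $\Gamma$. The first is given by \eqref{eq_twopoints} and contributes at least $\frac12ae^{-a}$ to $P$.

For almost every $s\in(a,c)$, the square $\{\|z\|=s\}$ crosses $\Gamma$. It does so at least four times, since $\ind_A$ is even. So the pieces of $\Gamma$ in $\{a<\|z\|<c\}$ along which the norm varies contribute at least $\frac12(e^{-a}-e^{-c})$.

If $A$ is unbounded, each line $x=s$ with $0<s<a$ meets $K$, and so it crosses horizontal segments of $\Gamma$ twice. If $A$ is bounded, each line $y=s$ with $0<s<a$ has two further points of $\Gamma$, with $|x|\ge a$, where it finally leaves $A$. In both situations these points are new: they differ from those in \eqref{eq_twopoints}, and if their norm exceeds $a$, it is locally constant along $\Gamma$. They contribute at least $\frac12ae^{-c}$.

Altogether $2P\ge(1+a)e^{-a}-(1-a)e^{-c}$. The right-hand side is concave in $a\in[0,c']$, where $c'=\min\{1,c\}$. Hence
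\[
P\ge\min\big\{\tfrac12(1-e^{-c}),\ c'e^{-c'}\big\}.
\]
If $c\ge\log3$, then $P\ge\frac13$. If $c<\log3$, then $e^c\le1+2c$, which gives
\[
1-\psi(c)\le\tfrac12(1-e^{-c})\le ce^{-c}\le c'e^{-c'}.
\]
One of $A$ and $K$ lies in the ball of radius $c$, so in this case $P\ge1-\psi(c)\ge\min\{V,1-V\}$. In both cases \eqref{eq_Jstar} completes the proof.
\end{proof}

\end{document}
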